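# Soundness of quantum spectrum estimation: what weak Schur sampling certifies about a noisy input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visnevskyi and Mančinska proved that weak Schur sampling (WSS) estimates a spectrum correctly on any input close to perfect copies in the quantum Wasserstein distance $W_1$. We ask the reverse question: if WSS gives the right answer, must the input be close to an ideal one? For every state of $n$ qudits, we show that the expected error of the Keyl–Werner estimator *equals* the $W_1$ distance per register from the shuffled input to the mixtures of i.i.d. states with the target spectrum, up to an optimal additive term $O(d/\sqrt n)$. This rests on a de Finetti theorem that discards no registers and has the optimal error $\Theta(\min\{1,\sqrt{rd/n}\})$ for Young diagrams with at most $r$ rows. We also prove converses independent of the dimension. In particular, any state whose first row has expected length $(1-\varepsilon)n$ is within $W_1$ distance $32n\sqrt\varepsilon$ of a state on the symmetric subspace, and the square root is necessary.

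## 1. Introduction

Weak Schur sampling is the collective measurement behind the standard algorithms for learning the eigenvalues of a quantum state [KW01, OW16]. It was recently shown to tolerate noise [VM26]. Here we ask what its outcome reveals about the noise.

### Setup

On a state $\omega$ of $n$ registers $\mathbb C^d$, WSS returns a Young diagram $\lambda$ with $n$ boxes. For an ordered probability vector $p$, the error of the Keyl–Werner estimator is
$$\operatorname{err}_p(\omega)=\mathbb E^\omega\,\tfrac12\|\lambda/n-p\|_1 .$$
The robustness theorem of [VM26] states that, if $\rho$ has spectrum $p$,
$$\operatorname{err}_p(\omega)\le \tfrac1n\|\omega-\rho^{\otimes n}\|_{W_1}+O(d/\sqrt n).\tag{1}$$

We write $\bar\omega$ for the *shuffle* of $\omega$, its average over permutations of the registers, and call $\omega$ *exchangeable* if $\omega=\bar\omega$. Let $\mathcal I$ be the set of mixtures of states $\sigma^{\otimes n}$, and let $\mathcal I_p$ consist of those mixtures in which every $\sigma$ has spectrum $p$. Distances to sets are taken in $W_1$.

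### Motivation of the problem

Inequality (1) gives a sufficient condition for success. Its authors point out that their counterexamples are not a converse, so WSS might work on inputs far from any ideal source.

There is a reason to suspect that it does. The $W_1$ distance is a supremum over all Lipschitz observables, whereas WSS sees only one commuting family of them. A converse must turn information about this family into control of all the others.

### 1.1. Our results

**Result 1** (The error is the distance, Theorem 7). *For every input $\omega$ and every spectrum $p$,*
$$\Bigl|\operatorname{err}_p(\omega)-\tfrac1n\operatorname{dist}(\bar\omega,\mathcal I_p)\Bigr|\le \frac{8d}{\sqrt n}.$$

Thus (1) becomes an equality, up to the order of the noiseless error, once the ordering of the registers and the choice of eigenbasis are disregarded. The proof goes through a structure theorem.

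**Result 2** (De Finetti theorem on all registers, Theorem 6). *Every exchangeable $\omega$ satisfies*
$$\operatorname{dist}(\omega,\mathcal I)\le\tfrac72\,\mathbb E^\omega\sum_i\min\{\lambda_i,\sqrt{d\lambda_i}\}.$$
*If $\lambda$ always has at most $r$ rows, this is at most $\frac72\sqrt{rdn}$.*

These bounds say nothing when $d$ is large compared with $n$. In that regime we compare $\omega$ with the states on which WSS gives an acceptable answer with certainty. For a pure target, these form the set $\mathcal B$ of states on the symmetric subspace.

**Result 3** (Soundness in every dimension, Theorems 8 and 10).

(i) *For every input $\omega$, with $\varepsilon=1-\mathbb E^\omega\lambda_1/n$,*
$$\varepsilon\le\tfrac1n\operatorname{dist}(\omega,\mathcal B)\le32\sqrt\varepsilon .$$

(ii) *Suppose $\omega$ is exchangeable and its outcome falls short of dominating a diagram $\mu$ by $k$ boxes on average. Then its distance from the states whose outcome always dominates $\mu$ lies between $k$ and $2k+\sqrt{8k\min\{n,d\}}$.*

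Part (i) involves no shuffling. Finally, we show where these statements stop.

**Result 4** (Optimality, Propositions 11 and 12). *For all $n,d\ge2$ and $1\le r\le d$, some exchangeable state has error zero for a spectrum of rank at most $r$, yet lies at distance $\Omega(\min\{n,\sqrt{rdn}\})$ from $\mathcal I$. The shuffle in Result 1 and the square root in Result 3(i) are also necessary.*

The idea behind Results 1–3 is that a row of a Young diagram can be lengthened cheaply. Cloning a bosonic state and discarding the new register acts exactly as an Euler step of a random collective rotation. With a suitably random number of steps, the discretisation error disappears. The rotation acts register by register, so its $W_1$ cost is easy to bound. Infinite lengthening gives Result 2, and finite lengthening gives Result 3.

### 1.2. Applications

*Certifying the state left behind.* Apply Result 1 to the post-measurement state, with $p=\lambda/n$. Whatever the input and the outcome, the shuffled post-measurement state is within $8d/\sqrt n$ per register of a mixture of i.i.d. states having the reported spectrum.

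*Local testability of the symmetric subspace.* Suppose a swap test on a uniformly random pair of registers rejects $\omega$ with probability $q$. Lemma 9(a) gives $\varepsilon\le3q$, so $\operatorname{dist}(\omega,\mathcal B)\le56n\sqrt q$ for all $n$ and $d$.

*Random dimension reduction.* The channel of Lowe and Tan [LT26] needs a diagram with at most $r$ rows. Take $\mu$ in Result 3(ii) to be the most balanced such diagram. An exchangeable input with $\varepsilon n$ expected boxes below row $r$ is then within $5n\sqrt\varepsilon$ of one that always qualifies, uniformly in $r$ and $d$.

*Mean-field approximation.* If $H$ commutes with permutations, its ground energy is within $\frac72d\sqrt n\,\|H\|_L$ of $\min_\sigma\operatorname{Tr}H\sigma^{\otimes n}$. This requires only a bound on the Lipschitz constant, so $H$ may contain $n$-body terms.

### 1.3. Connections to existing work

*Robustness of WSS.* The closest work is [VM26]. Its Lipschitz bound supplies the easy direction of Results 1 and 3, and we adapt its branching argument in Proposition 11.

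*De Finetti theorems.* In trace distance, de Finetti theorems approximate a small marginal [CKMR07, JWX26]. A $W_1$ version on all registers appears in [MU26, Lemma B.1]. It combines the exponential de Finetti theorem [Ren07] with the closeness of almost-i.i.d. states to i.i.d. states in $W_1$ (see [GDL26, Corollary 18]). Balancing the parameters of these two ingredients gives $(d^2/n)^{1/3}$ per register, up to logarithms. Result 2 has the optimal exponent $1/2$, no logarithms, and the optimal dependence on the number of rows. Our lower bound shares with [CKMR07, JWX26] the use of unitarily invariant hard states, and with [JWX26] the use of monotonicity under majorisation.

*Swap tests.* The random swap test has a spectral gap of order $1/n$ [G+26, Theorem 28], which gives closeness to $\mathcal B$ only when $q\ll1/n$. Removing the pairs that fail random swap tests is the protocol of [BHM25], developed for qudits in [BJPM26]. We use this protocol, bound its $W_1$ disturbance, and show how to restore the removed registers. For a specified pure product state, a bound on $W_1$ in terms of single-register infidelities is given in [GDL26, Proposition 17].

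*Cloning.* We use Werner's cloner [Wer98], whose connection with de Finetti theorems was developed by Chiribella [Chi11]. The birth process in Lemma 3 is analogous to the duality between the Wright–Fisher diffusion and lines of descent [Tav84].

### Organisation

Sections 2 and 3 contain background and definitions. Section 4 proves Results 1 and 2, Section 5 proves Result 3, and Section 6 proves Result 4. Section 7 lists open questions.

## 2. Preliminaries

### 2.1. Notation

Throughout, $d\ge2$ and $\operatorname{TV}(p,q)=\frac12\|p-q\|_1$. The symmetric subspace of $m$ registers is $\operatorname{Sym}^m$, and $\operatorname{Sym}^\lambda=\bigotimes_i\operatorname{Sym}^{\lambda_i}$. We put $\lambda_{\le j}=\lambda_1+\dots+\lambda_j$. The diagram $\lambda$ *dominates* $\mu$, written $\lambda\trianglerighteq\mu$, if $\lambda_{\le j}\ge\mu_{\le j}$ for all $j$. The *content* of a box is its column index minus its row index.

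### 2.2. Schur–Weyl duality

Under $\mathrm{GL}(d)\times S_n$ we have $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes M_\lambda$. WSS measures the block projectors $\Pi_\lambda$. These are linear combinations of permutations and commute with all permutations. We use four standard facts [FH91].

- *Branching rule.* Adding a register adds one box to the diagram.
- *Pieri's rule.* Adding an antisymmetric pair of registers adds two boxes in different rows.
- *Young's rule.* $M_\kappa$ has a nonzero vector fixed by $S_{\lambda_1}\times S_{\lambda_2}\times\cdots$ if and only if $\kappa\trianglerighteq\lambda$. Hence WSS on a state on $\operatorname{Sym}^\lambda$ returns a diagram dominating $\lambda$.
- *Content formula.* The sum of all transpositions acts on block $\lambda$ as the sum of the contents, $c(\lambda)=\frac12\sum_i\lambda_i(\lambda_i-2i+1)$.

### 2.3. The quantum Wasserstein distance

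Two states are *neighbours* if they agree after tracing out some one register. The $W_1$ norm on traceless Hermitian operators has as its unit ball the convex hull of the differences of neighbours. We need the following properties [DMTL21].

- **(W1)** The norm is invariant under permutations and does not increase under tensoring with a state. Overwriting $k$ registers with a product state moves a state by at most $k$.
- **(W2)** If $\operatorname{Tr}_iX=0$, then $\|X\|_{W_1}=\frac12\|X\|_1$. If $\operatorname{Tr}_{ij}X=0$, then $\|X\|_{W_1}\le2\|X\|_1$.
- **(W3)** $\|\sigma^{\otimes n}-\rho^{\otimes n}\|_{W_1}=\frac n2\|\sigma-\rho\|_1$.
- **(W4)** $|\operatorname{Tr}HX|\le\|H\|_L\|X\|_{W_1}$. Here $\|H\|_L\le L$ means that, for each $i$, $H$ is within operator norm $L/2$ of an operator acting trivially on register $i$.

### 2.4. Weak Schur sampling and the spectrum estimator

Suppose that $f$ changes by at most $\Delta$ when one box is moved. Visnevskyi and Mančinska [VM26] show that $\|\sum_\lambda f(\lambda)\Pi_\lambda\|_L\le\Delta$. Consequently,
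$$|\mathbb E^\omega f-\mathbb E^{\omega'}f|\le\Delta\,\|\omega-\omega'\|_{W_1}.\tag{2}$$
For $f=\operatorname{TV}(\lambda/n,p)$ one can take $\Delta=1/n$.

We also use two theorems of O'Donnell and Wright [OW16]. First, if $\sigma$ has rank at most $r$, then
$$\mathbb E^{\sigma^{\otimes n}}\operatorname{TV}(\lambda/n,\operatorname{spec}\sigma)\le\frac r{2\sqrt n}.\tag{3}$$
The second is their *coupling theorem*. If $\operatorname{spec}\sigma$ majorises $\operatorname{spec}\rho$, then the outcomes on $\sigma^{\otimes n}$ and $\rho^{\otimes n}$ can be coupled so that the former always dominates the latter.

## 3. Problem setup and the definition of soundness

The law of $\lambda$ is unchanged by shuffling, and it is the same for all states in $\mathcal I_p$. The noise level that WSS can hope to measure is therefore
$$\Gamma_p(\omega)=\tfrac1n\operatorname{dist}(\bar\omega,\mathcal I_p).$$

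**Definition 1** (Soundness). The spectrum estimator is *sound* if, for all $\omega$ and $p$,
$$\Gamma_p(\omega)\le f(\operatorname{err}_p(\omega))+g(n,d),$$
where $f(x)\to0$ as $x\to0$, and $g(n,d)\to0$ as $n\to\infty$ with $d$ fixed.

We will obtain $f(x)=x$ and $g=8d/\sqrt n$.

## 4. Soundness of spectrum estimation for shuffled inputs

We split an exchangeable state into bosonic rows, show that each row is nearly extendible, and reassemble the rows into an i.i.d. state.

### 4.1. Splitting into rows

**Lemma 2** (Row form). *An exchangeable state with outcome law $P$ equals $\sum_\lambda P(\lambda)\bar\xi_\lambda$ for some states $\xi_\lambda$ on $\operatorname{Sym}^\lambda$.*

*Proof.* By Schur's lemma the state is $\bigoplus_\lambda P(\lambda)\,\omega_\lambda\otimes I/\dim M_\lambda$. Young's rule gives a unit vector $v\in M_\lambda$ fixed by $\prod_iS_{\lambda_i}$. The state $\xi_\lambda=\omega_\lambda\otimes|v\rangle\langle v|$ is supported on $\operatorname{Sym}^\lambda$. Shuffling it replaces $|v\rangle\langle v|$ by $I/\dim M_\lambda$. ∎

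### 4.2. Lengthening a row

Let $\mathcal K$ be a subspace of some further registers, which act as spectators. A state on $\operatorname{Sym}^m\otimes\mathcal K$ is *$N$-extendible* if it is the marginal of a state on $\operatorname{Sym}^N\otimes\mathcal K$.

**Lemma 3** (Approximate extension). *Let $1\le m<N$. Every state $\tau$ on $\operatorname{Sym}^m\otimes\mathcal K$ is within $W_1$ distance*
$$\sqrt{8\min\bigl\{dm,\ (N-m)\min\{m,d\}\bigr\}}$$
*of an $N$-extendible state.*

*Proof.* All maps below act trivially on $\mathcal K$.

**Step 1** *(cloning and discarding).* Let $b_1,\dots,b_d$ be the bosonic annihilation operators and put $E_{xy}=b_x^\dagger b_y$. Cloning from $s$ to $s+1$ registers, and tracing out one of $s+1$ registers, are the channels
$$G(X)=\frac1{s+d}\sum_xb_x^\dagger Xb_x,\qquad R(Y)=\frac1{s+1}\sum_yb_yYb_y^\dagger .$$
On $\operatorname{Sym}^s$ we have $\sum_xE_{xx}=s$ and $\sum_{x,y}E_{xy}E_{yx}=s(s+d-1)$. Define
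$$\mathcal L(X)=-\tfrac12\sum_{x,y}[E_{xy},[E_{yx},X]]=\sum_{x,y}E_{xy}XE_{yx}-s(s+d-1)X,$$
and set $a_s=(s+1)(s+d)$. Since $b_yb_x^\dagger=E_{xy}+\delta_{xy}$,
$$a_s\,RG(X)=\sum_{x,y}E_{xy}XE_{yx}+(2s+d)X=\mathcal L(X)+a_sX.\tag{4}$$

**Step 2** *(the cost of a rotation).* Let $U_t$ be Brownian motion on $\mathrm U(d)$, started at $I$ and normalised by the Hilbert–Schmidt inner product. Its generator is half the Laplacian, so
$$e^{t\mathcal L}(X)=\mathbb E\,U_t^{\otimes s}X(U_t^\dagger)^{\otimes s},\qquad\mathbb E\,U_t=e^{-dt/2}I.$$
In particular, $\mathcal L$ commutes with $R$, and $e^{t\mathcal L}$ preserves $N$-extendibility.

Apply $U_t$ to the $m$ registers of $\tau$ one at a time. Consecutive states are neighbours, and the register about to be rotated still has its original marginal $\gamma$. By purification and (W2), each step costs at most $(1-|\operatorname{Tr}\gamma U_t|^2)^{1/2}$. Since $\mathbb E|\operatorname{Tr}\gamma U_t|^2\ge e^{-dt}$, Jensen's inequality gives
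$$\|e^{t\mathcal L}\tau-\tau\|_{W_1}\le m\sqrt{dt}.\tag{5}$$

**Step 3** *(a random number of clones).* Put $\tau_s=R^{s-m}G^{s-m}\tau$. These are states on $\operatorname{Sym}^m\otimes\mathcal K$, and $\tau_N$ is $N$-extendible. By (4),
$$\mathcal L\tau_s=a_s(\tau_{s+1}-\tau_s).$$
Consider a birth process that starts at $m$, jumps from $s$ to $s+1$ at rate $a_s$, and stops at $N$. Let $\pi_s(t)$ be its law at time $t$. Then
$$e^{t\mathcal L}\tau=\sum_{s=m}^{N-1}\pi_s(t)\,\tau_s+\int_0^ta_{N-1}\pi_{N-1}(u)\,e^{(t-u)\mathcal L}\tau_N\,du.\tag{6}$$
Indeed, the forward equations $\dot\pi_s=a_{s-1}\pi_{s-1}-a_s\pi_s$ show that the right side solves $\dot X=\mathcal LX$ with $X(0)=\tau$.

The mean time to reach $N$ is $\theta=\sum_{s=m}^{N-1}1/a_s$. At $t=2\theta$, Markov's inequality bounds the weight of the sum in (6) by $\frac12$. The integral carries the remaining weight and consists of $N$-extendible states.

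**Step 4** *(closing the estimate).* Let $D$ be the largest distance from a state on $\operatorname{Sym}^m\otimes\mathcal K$ to the convex set of $N$-extendible states. By (5), (6) and convexity,
$$D\le m\sqrt{2d\theta}+D/2,$$
so $D^2\le8dm^2\theta$. Finally, $\theta\le1/m$ and $\theta\le(N-m)/(m(m+d))$. ∎

**Corollary 4** (Infinite extension). *Every state on $\operatorname{Sym}^m\otimes\mathcal K$ is within $\min\{m,\sqrt{8dm}\}$ of a mixture of states $\varphi^{\otimes m}\otimes\tau$, with $\varphi$ pure and $\tau$ supported on $\mathcal K$.*

*Proof.* Overwriting gives the bound $m$. For the other bound, let $N\to\infty$ in Lemma 3 and argue as in [CKMR07]. Measure $N-m$ registers of the extension with the POVM proportional to $\varphi^{\otimes(N-m)}d\varphi$. The remaining $m$ registers pass the test $\varphi^{\otimes m}$ with probability $\dim\operatorname{Sym}^{N-m}/\dim\operatorname{Sym}^N$, which tends to one. By gentle measurement, the $N$-extendible states approach the stated set of mixtures. ∎

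**Corollary 5** (Refilling). *Suppose that after tracing out $k$ registers, a state $\xi$ is supported on $\operatorname{Sym}^m\otimes\mathcal K$. Then $\xi$ is within $2k+\sqrt{8k\min\{m,d\}}$ of a state on $\operatorname{Sym}^{m+k}\otimes\mathcal K$, where the $k$ registers have joined the symmetric factor.*

*Proof.* The cases $m=0$ and $k=0$ are immediate. Otherwise, apply Lemma 3 to the marginal with $N=m+k$, and let $\xi'$ be the resulting extension. Overwrite the $k$ registers in both $\xi$ and $\xi'$ with the same product state. This costs $2k$ and leaves only the distance between the marginals. ∎

### 4.3. Reassembling the rows

**Theorem 6** (De Finetti theorem). *Let $\omega$ be exchangeable.*

(i) $\operatorname{dist}(\omega,\mathcal I)\le\frac72\,\mathbb E^\omega\sum_i\min\{\lambda_i,\sqrt{d\lambda_i}\}\le\frac72d\sqrt n$.

(ii) *If $p$ has $r$ nonzero entries, then $\omega$ is within $n\operatorname{err}_p(\omega)+\frac72\sqrt{rdn}$ of a mixture of states $\sigma^{\otimes n}$ with $\operatorname{rank}\sigma\le r$.*

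*Proof.* Fix a state $\xi_\lambda$ from Lemma 2 and a probability vector $q$ with support $\{1,\dots,\ell\}$. Apply Corollary 4 to rows $1,\dots,\ell$ in turn. At total cost at most $\sum_{i\le\ell}\min\{\lambda_i,\sqrt{8d\lambda_i}\}$, we reach a mixture of states
$$\zeta=\varphi_1^{\otimes\lambda_1}\otimes\dots\otimes\varphi_\ell^{\otimes\lambda_\ell}\otimes\tau .$$
For an empty row, choose $\varphi_i$ arbitrarily.

Put $\sigma=\sum_iq_i\varphi_i$, and let $Z$ be multinomial with parameters $(n,q)$. Then $\sigma^{\otimes n}$ is the expected shuffle of $\bigotimes_i\varphi_i^{\otimes Z_i}$. A permutation of this product is obtained from $\zeta$ by overwriting $\sum_i(\lambda_i-Z_i)_+=\frac12\|\lambda-Z\|_1$ registers, including all those of $\tau$. Hence
$$\|\bar\zeta-\sigma^{\otimes n}\|_{W_1}\le n\operatorname{TV}(\lambda/n,q)+\tfrac12\sum_i\sqrt{nq_i}.$$

Take $q=\lambda/n$ for (i) and $q=p$ for (ii), and average over $\lambda$. The stated bounds follow from $\sqrt8+\frac12<\frac72$, from $\sqrt{\lambda_i}\le\min\{\lambda_i,\sqrt{d\lambda_i}\}$, and from Cauchy–Schwarz. ∎

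### 4.4. The main result

**Theorem 7** (Soundness of spectrum estimation). *For every state $\omega$ and every spectrum $p$ with $r$ nonzero entries,*
$$\operatorname{err}_p(\omega)-\frac r{2\sqrt n}\le\Gamma_p(\omega)\le\min\Bigl\{\operatorname{err}_p(\omega)+\frac{8d}{\sqrt n},\ \ 3\operatorname{err}_p(\omega)+8\sqrt{\frac{rd}n}\Bigr\}.$$

*Proof.* We may assume $\omega=\bar\omega$. The lower bound follows from (2) and (3).

For the upper bounds, suppose that $\omega$ is within $n\delta$ of $\int\sigma^{\otimes n}d\nu(\sigma)$, where every $\sigma$ has rank at most $\ell$. By (3) and then (2),
$$\int\operatorname{TV}(\operatorname{spec}\sigma,p)\,d\nu\le\int\operatorname{err}_p(\sigma^{\otimes n})\,d\nu+\frac\ell{2\sqrt n}\le\operatorname{err}_p(\omega)+\delta+\frac\ell{2\sqrt n}.$$
Replace the ordered eigenvalues of each $\sigma$ by $p$, keeping the eigenvectors. The new mixture lies in $\mathcal I_p$. By (W3), the cost per register is at most the integral on the left. Therefore
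$$\Gamma_p(\omega)\le\operatorname{err}_p(\omega)+2\delta+\frac\ell{2\sqrt n}.$$
Now insert Theorem 6(i) with $\ell=d$, or Theorem 6(ii) with $\ell=r$. ∎

## 5. Beyond the many-copy regime: bounds independent of the dimension

### 5.1. Exchangeable inputs

For a diagram $\mu$ with $n$ boxes, let $\mathcal D_\mu$ be the set of states whose WSS outcome always dominates $\mu$. Thus $\mathcal B=\mathcal D_{(n)}$. The *shortfall* of $\lambda$ is
$$k_\mu(\lambda)=\max_{j\ge0}\,(\mu_{\le j}-\lambda_{\le j}).$$

**Theorem 8** (Soundness for dominance). *If $\omega$ is exchangeable and $k=\mathbb E^\omega k_\mu(\lambda)$, then*
$$k\le\operatorname{dist}(\omega,\mathcal D_\mu)\le2k+\sqrt{8k\min\{n,d\}}.$$

*Proof.* Moving one box changes $k_\mu$ by at most one, and $k_\mu$ vanishes on diagrams dominating $\mu$. So (2) gives the lower bound.

For the upper bound, fix $\xi_\lambda$ from Lemma 2 and put $h=k_\mu(\lambda)$. Note that $h\le n-\lambda_1$. Trace out the last $h$ registers, working upwards from the bottom row. The result is supported on $\operatorname{Sym}^\nu$, where $\nu_{\le j}=\min\{\lambda_{\le j},n-h\}$.

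Corollary 5 attaches the $h$ registers to the first row at cost at most $2h+\sqrt{8h\min\{n,d\}}$. The new state is supported on $\operatorname{Sym}^\kappa$, where for $j\ge1$
$$\kappa_{\le j}=\min\{\lambda_{\le j}+h,\ n\}\ge\mu_{\le j}.$$
By Young's rule it belongs to $\mathcal D_\mu$. This set is convex and invariant under permutations, so we may shuffle and average over $\lambda$. Jensen's inequality completes the proof. ∎

### 5.2. Arbitrary inputs

Without exchangeability, Lemma 2 is unavailable. We extract a symmetric set of registers by swap tests instead.

For $J\subseteq[n]$, let $K_J$ be the observable $|J|-\lambda_1$ for WSS on the registers in $J$, with $K_\emptyset=0$. Let $A_{ij}$ be the antisymmetric projector on registers $i$ and $j$.

**Lemma 9** (Swap tests and the first row).

(a) $\frac16|J|K_J\le\sum_{i<j\in J}A_{ij}\le\frac12|J|K_J$.

(b) *For distinct $i,j\in J$, the operators $K_J$, $K_{J\setminus\{i,j\}}$ and $A_{ij}$ commute. On the range of $A_{ij}$ we have $K_{J\setminus\{i,j\}}\le K_J-1$.*

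*Proof.* (a) Put $m=|J|$ and $k=m-\lambda_1$. List the boxes below the first row in reading order, with contents $c_1,\dots,c_k$. On block $\lambda$, the content formula gives
$$2\sum_{i<j\in J}A_{ij}=\binom m2-c(\lambda)=\sum_{s=1}^k(\lambda_1+s-1-c_s).$$
We have $-s\le c_s\le\min\{s,\lambda_1\}-2$. So the $s$-th term is at most $\lambda_1+2s-1$ and at least $\max\{s,\lambda_1\}\ge(\lambda_1+2s)/3$. The sum therefore lies between $km/3$ and $km$.

(b) The operator $K_J$ commutes with all permutations of $J$. The other two operators are combinations of such permutations and act on disjoint registers. By Pieri's rule, removing an antisymmetric pair removes at least one box below the first row. ∎

**Theorem 10** (Soundness for pure targets). *For every state $\omega$, with $\varepsilon=1-\mathbb E^\omega\lambda_1/n$,*
$$n\varepsilon\le\operatorname{dist}(\omega,\mathcal B)\le32n\sqrt\varepsilon .$$

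*Proof.* The lower bound is (2) with $f=\lambda_1$.

**Step 1** *(random swap tests).* Start with the active set $J=[n]$. In continuous time, measure $A_{ij}$ on each active pair at rate $1/|J|$. If a pair is found antisymmetric, declare both registers inactive and leave them in place.

Let $\omega_J(t)$ be the unnormalised $n$-register state on the event that the active set at time $t$ is $J$. Put
$$k(t)=\sum_J\operatorname{Tr}K_J\omega_J,\qquad F(t)=\sum_{J\ne\emptyset}\frac1{|J|}\sum_{i<j\in J}\operatorname{Tr}A_{ij}\omega_J .$$
Thus $F$ is the expected rate of failed tests.

**Step 2** *(few tests fail).* Lemma 9(a) gives $k/6\le F\le k/2$. Lemma 9(b) gives
$$\dot k=\sum_{J\ne\emptyset}\frac1{|J|}\sum_{i<j\in J}\operatorname{Tr}\bigl[(K_{J\setminus\{i,j\}}-K_J)A_{ij}\omega_JA_{ij}\bigr]\le-F.$$
Since $k(0)=n\varepsilon$, it follows that
$$k(t)\le n\varepsilon e^{-t/6},\qquad\int_0^\infty F\,dt\le n\varepsilon.\tag{7}$$

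**Step 3** *(the tests are gentle).* The average state $\omega(t)=\sum_J\omega_J(t)$ satisfies
$$\dot\omega=-\sum_{J\ne\emptyset}\frac1{|J|}\sum_{i<j\in J}\bigl[A_{ij}\omega_J(I-A_{ij})+(I-A_{ij})\omega_JA_{ij}\bigr].$$
Each bracket vanishes under $\operatorname{Tr}_{ij}$ and has trace norm at most $2(\operatorname{Tr}A_{ij}\omega_J\cdot\operatorname{Tr}\omega_J)^{1/2}$. The total rate of tests is at most $n/2$. By (W2), Cauchy–Schwarz and (7),
$$\|\dot\omega\|_{W_1}\le4\sqrt{nF/2}\le2\sqrt{nk}\le2n\sqrt\varepsilon\,e^{-t/12}.$$
Hence $\|\omega(t)-\omega\|_{W_1}\le24n\sqrt\varepsilon$ for all $t$.

**Step 4** *(refilling).* Let $t\to\infty$ along a sequence on which all the $\omega_J$ converge. By (7), each limit satisfies $\operatorname{Tr}K_J\omega_J=0$, so its marginal on $J$ is supported on the symmetric subspace. Also by (7), the expected number of inactive registers is at most $2n\varepsilon$.

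Apply Corollary 5 to each normalised limit. By Jensen's inequality, we reach $\mathcal B$ at a further cost of at most $4n\varepsilon+4n\sqrt\varepsilon\le8n\sqrt\varepsilon$. ∎

## 6. When does the outcome say too little? Rigid and ordered inputs

The first obstruction is an input whose diagrams fluctuate less than those of any i.i.d. state. Below, $c,c_0,c_1$ are positive absolute constants.

**Proposition 11** (Rigid inputs). *For all $n,d\ge2$ and $1\le r\le d$, there is an exchangeable state $\omega$, supported on one block $\lambda$ with at most $r$ rows, such that*
$$\operatorname{dist}(\omega,\mathcal I)\ge c\min\{n,\sqrt{rdn}\}.$$

This state has error zero for $p=\lambda/n$. So the additive terms in the upper bounds of Theorem 7 have the optimal order, as does the bound $\sqrt{rdn}$ in Result 2.

*Proof.* **Step 1** *(i.i.d. diagrams are not rectangular).* We claim that for $r\ge2$ and every state $\sigma$ on $\mathbb C^r$,
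$$a:=\mathbb E^{\sigma^{\otimes m}}\sum_{i=1}^r|x_i|\ge c_0\min\{m,r\sqrt m\},\qquad x_i=\lambda_i-m/r.\tag{8}$$
The sum is monotone in the dominance order, so the coupling theorem reduces the claim to $\sigma=I/r$. Then $\mathbb E\,2c(\lambda)=m(m-1)/r$, which rearranges to
$$\mathbb E\sum_i\bigl[x_i^2+(r+1-2i)x_i\bigr]=m(r-1/r)\ge\tfrac34rm.\tag{9}$$

For a fourth moment, add a maximally mixed register $0$ and put $X=\sum_{j=1}^m(\mathrm{SWAP}_{0j}-I/r)$. Each summand has norm at most $3/2$ and vanishes under $\operatorname{Tr}_j$. At most $3m^2$ terms in the expansion of $X^4$ have nonzero trace, so its expectation is at most $16m^2$.

By Schur's lemma, $\frac1r\operatorname{Tr}_0X^4$ is a scalar on block $\lambda$. If $v$ is a unit highest-weight vector in that block, then $X$ has expectation $x_i$ in $e_i\otimes v$. By Jensen's inequality the scalar is at least $\frac1r\sum_ix_i^4$. Hence $\mathbb E\sum_ix_i^4\le16rm^2$.

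Hölder's inequality and (9) now give $\frac34rm\le a^{2/3}(16rm^2)^{1/3}+ra$, which proves (8).

**Step 2** *(a Lipschitz witness).* Let $C\ge8$ be a large integer, and assume for now that $n\ge Crd$. Put $g=\lfloor d/r\rfloor$ and write $n=grb+u$ with $0\le u<gr$. Then $b\ge Cr$.

Divide the standard basis into $g$ groups of $r$ consecutive vectors and a leftover group. Measure the group of each register. For each $t\le g$, perform WSS on the $m_t$ registers found in group $t$, obtaining $\lambda^{(t)}$. Let $H$ be the observable
$$H=\tfrac12\sum_{t=1}^g\|\lambda^{(t)}-(b,\dots,b)\|_1 .$$
It commutes with permutations. The same measurement with one register omitted commutes with this one, and by branching the outcomes differ by at most one box. So $\|H\|_L\le1$.

We next show that every state $\sigma$ on $\mathbb C^d$ satisfies
$$\operatorname{Tr}H\sigma^{\otimes n}\ge c_1\,gr\sqrt{rb}.\tag{10}$$
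Suppose first that $r\ge2$. Conditioned on the group labels, the registers of group $t$ are i.i.d. The $t$-th norm in $H$ is at least $|m_t-rb|$. By the triangle inequality, it is also at least $\frac12\sum_i|\lambda_i^{(t)}-m_t/r|$. Use the first bound when $m_t\le rb/2$, and the second together with (8) otherwise. Since $b\ge r$, this gives (10).

For $r=1$, the variable $m_t$ is binomial and $b\le n/2$. If $|\mathbb Em_t-b|\ge b/2$, Jensen's inequality suffices. Otherwise its variance $V$ is at least $b/8\ge1$, and its fourth central moment is at most $4V^2$. Hölder's inequality then gives $\mathbb E|m_t-b|\ge\frac12\mathbb E|m_t-\mathbb Em_t|\ge\sqrt V/4$. This proves (10) in all cases.

**Step 3** *(the state).* Let $s_t$ be the Slater determinant of the $r$ basis vectors in group $t$, and put
$$\psi=e_1^{\otimes u}\otimes s_1^{\otimes b}\otimes\dots\otimes s_g^{\otimes b}.$$
Then $H\psi=\frac u2\psi$. The vector $\psi_0=e_1^{\otimes u}\otimes s_1^{\otimes gb}$ is a highest-weight vector of weight $\lambda=(gb+u,gb,\dots,gb)$, a diagram with $r$ rows. Thus $U^{\otimes n}\psi_0$ lies in block $\lambda$ for every $U\in\mathrm{GL}(d)$. Its inner product with $\psi$ is a product of minors of $U$, which is generically nonzero. Hence $\Pi_\lambda\psi\ne0$.

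Let $\omega$ be the shuffle of the normalised state $\Pi_\lambda\psi$. Since $H$ commutes with permutations, and therefore with $\Pi_\lambda$, we have $\operatorname{Tr}H\omega=u/2<gr/2$. For $C\ge c_1^{-2}$, (10) and (W4) give
$$\operatorname{dist}(\omega,\mathcal I)\ge\tfrac12c_1\,gr\sqrt{rb}\ge\tfrac14c_1\sqrt{rdn},$$
because $gr\ge d/2$ and $grb\ge n/2$.

**Step 4** *(small $n$).* Suppose $2C\le n<Crd$. Move $(r',d')$ from $(1,2)$ to $(r,d)$ in unit steps, increasing $d'$ first. The product $r'd'$ at most doubles in each step, so at some point $n/(2C)\le r'd'\le n/C$. Apply Steps 2 and 3 with these parameters, putting the unused basis vectors in the leftover group. The resulting distance is $\Omega(n)$.

If $n<2C$, take the symmetrisation of $e_2\otimes e_1^{\otimes(n-1)}$. Let $N_2$ count the registers in state $e_2$. The observable $|N_2-1|$ has Lipschitz constant at most one and vanishes on this state. Its expectation on every i.i.d. state is at least $\frac12\ge n/(4C)$. ∎

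The second obstruction is information stored in the order of the registers.

**Proposition 12** (Ordered inputs). *Let $n$ be even and $0<a\le1$. There is a product state $\omega$ of qubits with $a^2/4\le1-\mathbb E^\omega\lambda_1/n\le3a^2/4$ whose distance from every exchangeable state is at least $na/2$. For $a=1$ it satisfies $\operatorname{err}_{(1/2,1/2)}(\omega)\le3/(2\sqrt n)$.*

*Proof.* Write $a=\sin2\alpha$. Prepare the first half of the registers in $\cos\alpha\,|0\rangle+\sin\alpha\,|1\rangle$ and the second half in $\cos\alpha\,|0\rangle-\sin\alpha\,|1\rangle$. Then $\sum_{i<j}\operatorname{Tr}A_{ij}\omega=n^2a^2/8$, and Lemma 9(a) gives the first claim.

The Pauli observable $\frac12\bigl(\sum_{i\le n/2}X_i-\sum_{i>n/2}X_i\bigr)$ has Lipschitz constant one. Its expectation is $na/2$ on $\omega$ and zero on exchangeable states.

For $a=1$, the two qubit states are orthogonal. The multinomial argument in Theorem 6 places $\bar\omega$ within $\sqrt n/2$ of $(I/2)^{\otimes n}$. The last claim follows from (2) and (3). ∎

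Small $a$ shows that the square root in Theorem 10 is necessary. The case $a=1$ shows that Theorem 7 fails without the shuffle.

## 7. Discussion and open questions

For $n\gg d^2$, Theorem 7 describes all inputs on which the Keyl–Werner estimator succeeds. Any noise model for which it is robust is, after shuffling and allowing a random eigenbasis, contained in the Wasserstein model of [VM26], up to the order of the noiseless error.

### Open questions

1. **A single block.** Theorem 8 repairs a shortfall in the dominance order. If an exchangeable input has its outcome within $k$ boxes of $\mu$, is it within $O(\sqrt{nk})$ of a state on block $\mu$ itself, uniformly in $d$? Our method does not keep the state in one block.

2. **Several rows without shuffling.** Does Theorem 10 extend to the test "at most $r$ rows", with a constant independent of $r$?

3. **Optimality for each diagram.** Proposition 11 uses nearly rectangular diagrams. We do not know whether $\sum_i\min\{\lambda_i,\sqrt{d\lambda_i}\}$ is the correct worst-case de Finetti error in every block.
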